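\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\tod}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\qed}{\hfill$\square$}

\begin{document}

\title{\bf A short proof of the limit theorems for nearest neighbor goodness-of-fit statistics on flat and curved spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\footnotetext{{\em Mathematics Subject Classification.} Primary 60F05; Secondary 60D05, 62H15}

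\begin{abstract}
We give a short proof of the law of large numbers, the variance asymptotics and the central limit theorem for the nearest neighbor test statistics of Ebner, Henze and Yukich. As in their work, the hypothetical density is bounded, and the sampling density is bounded away from zero and infinity on its support, a compact $C^1$ submanifold of $\R^d$ with or without boundary. The statistic is written as a mixture of finite range statistics, each of which changes by a bounded amount when a point is added. One martingale and one multinomial calculation then give all three results. No continuity of the densities is needed, and the limiting variance is positive unless the two distributions are mutually singular.
\end{abstract}

\section{Introduction and summary}\label{secintro}

Tests of fit based on nearest neighbor distances were studied for data in $\R^d$ by Bickel and Breiman \cite{BB}. Ebner, Henze and Yukich \cite{EHY} proposed a family of such tests for data on manifolds and described its behavior under the hypothesis and under fixed alternatives. The purpose of this paper is to prove their two limit theorems from first principles.

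The setting is that of \cite{EHY}. Let $\M$ be an $m$-dimensional $C^1$ submanifold of $\R^d$, closed as a subset of $\R^d$, with volume element $\dd x$. The bounded probability densities on $\M$ form the class $\mathcal{P}(\M)$. Such a density $f$ belongs to $\mathcal{P}_c(\M)$ if its support $\K=\K(f)$ is a compact $C^1$ submanifold-with-boundary of $\M$, the boundary being possibly empty, and $\inf_\K f>0$. Let $X_1,X_2,\ldots$ be independent with density $f$, and put $\X_n:=\{X_1,\ldots,X_n\}$.

Fix $\alpha\in(0,\infty)$ and an integer $J\ge1$. Write $v_m$ for the volume of the unit ball of $\R^m$, and $x^{(k)}$ for the $k$th nearest neighbor of $x$ in $\X\setminus\{x\}$ in Euclidean distance. The scores of $x$ with respect to a locally finite set $\X$ are
\[
\xi_J^{(\alpha)}(x,\X):=\sum_{k=1}^J\big(v_m|x-x^{(k)}|^m\big)^\alpha,
\qquad
\xi_{n,J}^{(\alpha)}(x,\X):=n^\alpha\,\xi_J^{(\alpha)}(x,\X).
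\]
Given $f_0\in\mathcal{P}(\M)$, the statistic for testing the hypothesis $f=f_0$ is
\[
T_{n,J}^{(\alpha)}:=\sum_{i=1}^n f_0(X_i)^\alpha\,\xi_{n,J}^{(\alpha)}(X_i,\X_n).
\]

In \cite{EHY}, the limit theorems for $T_{n,J}^{(\alpha)}$ are obtained by quoting Theorems 3.1 and 3.2 of Penrose and Yukich \cite{PY13}. Those theorems cover far more general scores. The route to the central limit theorem there passes through radii of stabilization, dependency graphs and Stein's method for Poisson samples, and a transfer from Poisson samples to samples of fixed size.

Our proof needs none of these steps. We write $T_{n,J}^{(\alpha)}$ as an integral, over the radius, of weighted counts of vertices of degree less than $J$ in a random geometric graph. For a fixed radius, the cost of adding a point is bounded by a constant and is determined within a deterministic ball. Consequently, when the sample is revealed one point at a time, moving a point changes each conditional variance by only $O(1/n)$. This gives asymptotic normality in a few lines, and the same martingale gives the strong law and the positivity of the limiting variance.

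Several ingredients have a history. Counts of this kind, viewed as a process in the radius, are studied in \cite{BB} and in Chapter 4 of \cite{Pe}. Martingale methods for geometric functionals appear in \cite{KL}, \cite{PY01} and \cite{BY}, and the idea of deriving a variance lower bound from a non-degenerate add-one cost is taken from \cite{PY01}. Isolated clusters like the one we use for this purpose occur in \cite{ST}. Chatterjee \cite{Ch} reduces normal approximation to a variance bound governed by the interaction of two resampled points, and Feng \cite{Fe} uses such interactions to verify the hypotheses of the martingale central limit theorem for matching costs. Our contribution is to apply the martingale one radius at a time, where all the necessary estimates are elementary.

Section \ref{secmain} contains the two theorems and their proofs. Section \ref{secconc} lists some questions that the method leaves open.

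\section{Main results}\label{secmain}

Throughout, $f_0\in\mathcal{P}(\M)$, $\alpha\in(0,\infty)$ and $J\ge1$ are fixed. The first result is Theorem 1 of \cite{EHY}.

\begin{theo}\label{LLN}
Let $f\in\mathcal{P}_c(\M)$. Then, almost surely and in $L^2$,
\[
\lim_{n\to\infty}\frac{T_{n,J}^{(\alpha)}}{n}=\sum_{k=1}^J\frac{\Gamma(\alpha+k)}{\Gamma(k)}\int_\K f_0(x)^\alpha f(x)^{1-\alpha}\,\dd x .
\]
\end{theo}

\noindent{\em Remarks.} (i) The integral is written over $\M$ in \cite{EHY}. It has to be read as an integral over the support of $f$, in line with (2.4) of \cite{PY13}.

\vskip.2cm
(ii) Earlier laws of large numbers for nearest neighbor distances in the case $m=d$ are given in \cite{PY03} and \cite{Wa}. Like \cite{PY03}, we work at Lebesgue points of the density.

\vskip.3cm
To state the second result, let $\HH_\tau$ be a homogeneous Poisson process on $\R^m$ with intensity $\tau>0$, and write $\X^u:=\X\cup\{u\}$. With $\xi:=\xi_J^{(\alpha)}$, put
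\begin{align*}
V(\tau)&:=\E\,\xi(\0,\HH_\tau)^2+\tau\int_{\R^m}\Big\{\E\big[\xi(\0,\HH_\tau^u)\,\xi(u,\HH_\tau^{\0})\big]-\big(\E\,\xi(\0,\HH_\tau)\big)^2\Big\}\,\dd u,\\
\delta(\tau)&:=\E\,\xi(\0,\HH_\tau)+\tau\int_{\R^m}\E\big[\xi(\0,\HH_\tau^u)-\xi(\0,\HH_\tau)\big]\,\dd u .
\end{align*}
The proof will show that these integrals converge absolutely.

\begin{theo}\label{CLT}
Let $f\in\mathcal{P}_c(\M)$. Then $n^{-1}\Var T_{n,J}^{(\alpha)}$ converges to the finite limit
\[
\sigma^2(f_0,f):=\int_\K f_0(x)^{2\alpha}V(f(x))f(x)\,\dd x-\Big(\int_\K f_0(x)^\alpha\delta(f(x))f(x)\,\dd x\Big)^2,
\]
and
\[
\frac{T_{n,J}^{(\alpha)}-\E T_{n,J}^{(\alpha)}}{\sqrt n}\tod {\rm N}\big(0,\sigma^2(f_0,f)\big).
\]
Moreover, $\sigma^2(f_0,f)>0$ if and only if $\int_\K f_0(x)\,\dd x>0$.
\end{theo}

\noindent{\em Remarks.} (i) This is Theorem 2 of \cite{EHY} without the assumption that $f$ is a.e.\ continuous. Positivity is stated there with no condition on $f_0$, but our condition is necessary: if $f_0=0$ a.e.\ on $\K$, then $T_{n,J}^{(\alpha)}=0$ almost surely.

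\vskip.2cm
(ii) Theorem 3.4 of \cite{Ch} and the results of \cite{LSY} also treat samples of fixed size directly, under regularity conditions on the distribution of distances. They give rates of convergence, which we do not. They need a lower bound on the variance as an input, however, and they do not identify its limit.

\subsection{Preparations}

We use three classical facts, the first two from Theorem 2.10 and Corollary 3.1 of \cite{HH} and the third from Section 3.2 of \cite{BLM}.
\begin{itemize}
\item[(i)] {\em Burkholder's inequality.} Martingale differences $Y_1,\ldots,Y_n$ satisfy $\E(\sum_iY_i)^4\le C\,\E(\sum_iY_i^2)^2\le Cn^2\max_i\E Y_i^4$ with an absolute constant $C$.
\item[(ii)] {\em The martingale central limit theorem.} For each $n$, let $Y_{n,1},\ldots,Y_{n,n}$ be martingale differences for a filtration $(\F_i)$. If $\sum_i\E Y_{n,i}^4\to0$ and $\sum_i\E[Y_{n,i}^2\mid\F_{i-1}]$ tends in probability to a constant $\sigma^2\ge0$, then $\sum_iY_{n,i}\tod{\rm N}(0,\sigma^2)$.
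\item[(iii)] {\em The Efron--Stein bound.} If a function of at most $n$ independent variables changes by at most $b$ whenever one variable is changed, then its standard deviation is at most $b\sqrt n$.
\end{itemize}

From now on $n\ge J+3$, and we abbreviate
\[
T_n:=T_{n,J}^{(\alpha)},\qquad h:=f_0^\alpha,\qquad \mu(\dd x):=f(x)\,\dd x,\qquad \mu(G):=\int G\,\dd\mu .
\]
The constants $c,C\in(0,\infty)$ may change from line to line and depend only on $\M,f,f_0,\alpha,J$. We write $\|\cdot\|_p$ for the $L^p(\PP)$ norm and $\sd$ for the standard deviation. The sample points are almost surely distinct, and we ignore the exceptional null set.

\vskip.3cm
\noindent{\em The statistic as a mixture.} For $t>0$, let $B_t(x)$ be the closed ball in $\R^d$ with center $x$ and radius $r_t:=(t/(nv_m))^{1/m}$. Let $N_t(x,\X)$ be the number of points of $\X\setminus\{x\}$ in $B_t(x)$, and put
\[
g(j):=\max(J-j,0),\qquad \zeta_t(x,\X):=g(N_t(x,\X)),\qquad w(\dd t):=\alpha t^{\alpha-1}\dd t .
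\]
Then $\zeta_t(x,\X)$ is the number of $k\le J$ for which $nv_m|x-x^{(k)}|^m>t$. Since $a^\alpha=w((0,a))$, we have
\begin{equation}\label{mix}
T_n=\int_0^\infty S_t(\X_n)\,w(\dd t),\qquad\text{where}\quad S_t(\X):=\sum_{x\in\X}h(x)\,\zeta_t(x,\X).
\end{equation}
Similarly, let $b_t(u)$ be the closed ball in $\R^m$ with center $u$ and volume $t$, and define $\zeta_t^*$ like $\zeta_t$, with $b_t$ in place of $B_t$. For configurations in $\R^m$ we then have
\begin{equation}\label{flat}
\xi=\int_0^\infty\zeta_t^*\,w(\dd t).
\end{equation}

\noindent{\em The mass of balls.} Each point of $\K$ has a neighborhood in $\K$ that is the bi-Lipschitz image, under a chart, of a ball or a half-ball of $\R^m$. In this chart, $\mu$ has a density bounded away from $0$ and $\infty$. By compactness, every ball of small radius $r$ centered in $\K$ has mass between $cr^m$ and $Cr^m$. After adjusting the constants, we get for all $x\in\K$ and $t>0$
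\begin{equation}\label{mass}
\mu(B_t(x))\le Ct/n,\qquad\text{and}\qquad \mu(B_t(x))\ge ct/n\quad\text{if } r_t\le\diam\K .
\end{equation}
It follows that
\begin{equation}\label{tail}
\PP\big(N_t(x,\X_\ell)<J\big)\le Ce^{-ct},\qquad x\in\K,\quad t>0,\quad \ell\in\{n-2,n-1\}.
\end{equation}
Indeed, the probability is zero if $r_t>\diam\K$. Otherwise it is at most $2^J\,\E\,2^{-N_t(x,\X_\ell)}=2^J(1-\mu(B_t(x))/2)^\ell$, and \eqref{mass} applies.

\vskip.3cm
\noindent{\em Local coordinates.} For $\mu$-a.e.\ $x$ there is a chart $\varphi$ of $\M$ such that $\varphi(\0)=x$, the derivative $\varphi'(\0)$ is an isometry, and $\0$ is a Lebesgue point of $f\circ\varphi$ and $(hf)\circ\varphi$. To see this, apply Lebesgue's differentiation theorem in finitely many charts covering $\K$, and make an affine change of variable. We call such points $x$ {\em regular}.

Let $x$ be regular and put $x_n(u):=\varphi(n^{-1/m}u)$. As $n\to\infty$:
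\begin{itemize}
\item[(L1)] $n^{1/m}|x_n(u)-x_n(u')|\to|u-u'|$, and for fixed $t$ the set $B_t(x)\cap\M$ is eventually contained in the image under $x_n$ of a fixed bounded set;
\item[(L2)] in the coordinate $u$, the densities of $n\mu(\dd y)$ and $nh(y)\mu(\dd y)$ converge in $L^1_{\rm loc}(\R^m)$ to the constants $f(x)$ and $h(x)f(x)$;
\item[(L3)] for fixed $s,t,u$ and $\ell\in\{n-2,n-1\}$, the numbers of points of $\X_\ell$ in $B_s(x)$ and $B_t(x_n(u))$ converge jointly in distribution to the numbers of points of $\HH_{f(x)}$ in $b_s(\0)$ and $b_t(u)$.
\end{itemize}
The first two properties follow from the choice of $\varphi$, whose Jacobian is continuous and equals $1$ at $\0$. They show that the $n\mu$-masses of $B_s(x)$, of $B_t(x_n(u))$ and of their intersection converge to $f(x)$ times the volumes of the corresponding sets in $\R^m$. Thus (L3) is the Poisson limit theorem for the multinomial distribution.

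\vskip.3cm
\noindent{\em The cost of adding a point.} For $x\in\K$ and finite $\X\subset\K\setminus\{x\}$, put $\Delta_t(x,\X):=S_t(\X^x)-S_t(\X)$. Explicitly,
\begin{equation}\label{cost}
\Delta_t(x,\X)=h(x)\,\zeta_t(x,\X)-\sum_{y\in\X\cap B_t(x)}h(y)\,\mathbf{1}\{N_t(y,\X)<J\}.
\end{equation}

\begin{lemm}\label{lem}
The cost $\Delta_t(x,\X)$ depends on $\X$ only through its points within distance $2r_t$ of $x$. Moreover, $|\Delta_t(x,\X)|\le C$ and $\|\Delta_t(x,\X_{n-1})\|_4\le Ce^{-ct}$.
\end{lemm}

\noindent{\em Proof.} The first claim is visible in \eqref{cost}. Next, cover $B_t(x)$ by sets of diameter at most $r_t$, their number depending only on $d$. If one of these sets contains more than $J$ points of $\X$, then all those points have $N_t\ge J$. So each set contributes at most $J$ non-zero terms to the sum in \eqref{cost}, and $|\Delta_t|\le C$. Finally, \eqref{mass} and \eqref{tail} give
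\[
\E\,\Delta_t(x,\X_{n-1})^4\le C\,\E|\Delta_t(x,\X_{n-1})|\le C\big(1+n\mu(B_t(x))\big)e^{-ct}\le C(1+t)e^{-ct},
\]
and the last claim follows on decreasing $c$. \qed

\vskip.3cm
\noindent{\em The martingale.} Let $\F_i:=\sigma(X_1,\ldots,X_i)$. For $x\in\K$, integrate out $X_{i+1},\ldots,X_n$ to define
\[
G_{i,t}(x):=\E\big[\Delta_t(x,\X_n\setminus\{X_i\})\mid\F_{i-1}\big],\qquad G_i(x):=\int_0^\infty G_{i,t}(x)\,w(\dd t).
\]
The variable $S_t(\X_n\setminus\{X_i\})$ has the same conditional expectation given $\F_i$ as given $\F_{i-1}$. Hence the martingale differences of $S_t(\X_n)-\E S_t(\X_n)$ and of $T_n-\E T_n$ are, respectively,
\[
D_{i,t}=G_{i,t}(X_i)-\mu(G_{i,t}),\qquad D_i=\int_0^\infty D_{i,t}\,w(\dd t)=G_i(X_i)-\mu(G_i).
\]
By Lemma \ref{lem} and the inequalities of Jensen and Minkowski,
\begin{equation}\label{mom}
\|D_{i,t}\|_4+\|\mu(G_{i,t})\|_4\le Ce^{-ct},\qquad \|D_i\|_4+\|\mu(G_i)\|_4\le C .
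\end{equation}

\subsection{Proof of Theorem \ref{LLN}}

Burkholder's inequality and \eqref{mom} give $\E(T_n-\E T_n)^4\le Cn^2$. Therefore $(T_n-\E T_n)/n\to0$ in $L^4$ and, by the Borel--Cantelli lemma, almost surely.

It remains to find the limit of the mean. Let $Z_a$ be a Poisson variable with mean $a$. By \eqref{mix}, (L3) and dominated convergence, which \eqref{tail} permits,
\[
\frac{\E T_n}{n}=\iint h(x)\,\E\zeta_t(x,\X_{n-1})\,w(\dd t)\mu(\dd x)\to\iint h(x)\,\E g(Z_{tf(x)})\,w(\dd t)\mu(\dd x).
\]
Now $\E g(Z_a)=\sum_{k\le J}\PP(Z_a<k)=\sum_{k\le J}\PP(W_k>a)$, where $W_k$ has the Gamma$(k,1)$ distribution. Thus, for $\tau>0$,
\[
\int_0^\infty\E g(Z_{t\tau})\,w(\dd t)=\sum_{k=1}^J\E(W_k/\tau)^\alpha=\tau^{-\alpha}\sum_{k=1}^J\frac{\Gamma(\alpha+k)}{\Gamma(k)} .
\]
Taking $\tau=f(x)$ completes the proof. \qed

\subsection{Proof of Theorem \ref{CLT}}

\noindent{\em Step 1: the limit of the variance.} Fix $s,t>0$ and write $S_t:=S_t(\X_n)$. In this step, $O$-terms may depend on $s$ and $t$ but are uniform in $x,y\in\K$. By exchangeability,
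\begin{equation}\label{cov}
\begin{split}
\frac{\Cov(S_s,S_t)}{n}={}&\int h(x)^2\,\E\big[\zeta_s(x,\X_{n-1})\zeta_t(x,\X_{n-1})\big]\,\mu(\dd x)\\
&+\iint h(x)h(y)\Psi_n(x,y)\,\mu(\dd y)\mu(\dd x),
\end{split}
\end{equation}
where
\[
\Psi_n(x,y):=(n-1)\,\E\big[\zeta_s(x,\X_{n-2}^y)\zeta_t(y,\X_{n-2}^x)\big]-n\,\E\zeta_s(x,\X_{n-1})\,\E\zeta_t(y,\X_{n-1}).
\]
By (L3), the first integral in \eqref{cov} tends to
\begin{equation}\label{diag}
\int h(x)^2\,\E\big[\zeta^*_s(\0,\HH_{f(x)})\zeta^*_t(\0,\HH_{f(x)})\big]\,\mu(\dd x).
\end{equation}
We split the second integral according to whether $B_s(x)$ and $B_t(y)$ meet.

\vskip.2cm
{\em Intersecting balls.} Put
\[
\gamma_{s,t}(\tau,u):=\E\big[\zeta_s^*(\0,\HH_\tau^u)\zeta_t^*(u,\HH_\tau^{\0})\big]-\E\zeta_s^*(\0,\HH_\tau)\,\E\zeta_t^*(\0,\HH_\tau),
\]
which vanishes if $b_s(\0)$ and $b_t(u)$ are disjoint. For regular $x$, (L1) and (L3) give $n^{-1}\Psi_n(x,x_n(u))\to\gamma_{s,t}(f(x),u)$ for every $u$ off the boundaries of $b_s(\0)$ and $b_t(\0)$. Also $|n^{-1}\Psi_n|\le J^2$, and the set of $y$ with $|x-y|\le r_s+r_t$ has $n\mu$-mass $O(1)$. Substitute $y=x_n(u)$ and use (L2) and bounded convergence. The contribution of these pairs tends to
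\begin{equation}\label{near}
\int h(x)^2f(x)\int_{\R^m}\gamma_{s,t}(f(x),u)\,\dd u\,\mu(\dd x).
\end{equation}

{\em Disjoint balls.} Put $p:=\mu(B_s(x))$ and $q:=\mu(B_t(y))$, both $O(1/n)$. Let $N$ and $N'$ be binomial with parameters $(n-1,p)$ and $(n-1,q)$. The numbers of points of $\X_{n-2}$ in the two balls have a trinomial law, so
\[
\Psi_n(x,y)=\sum_{0\le j,k<J}g(j)g(k)\,\PP(N=j)\,\PP(N'=k)\;n(R_{jk}-1),
\]
where, with $(n)_j:=n(n-1)\cdots(n-j+1)$,
\[
R_{jk}=\frac{(n)_{j+k+2}}{(n)_{j+1}(n)_{k+1}}\cdot\frac{(1-p-q)^{n-j-k-2}}{(1-p)^{n-j-1}(1-q)^{n-k-1}} .
\]
Up to $O(n^{-2})$, the logarithms of the two factors are $-(j+1)(k+1)/n$ and $(k+1)p+(j+1)q-npq$. Their sum factorizes, and we get
\[
n(R_{jk}-1)=-(j+1-np)(k+1-nq)+O(1/n).
\]
In particular, $\Psi_n=O(1)$ on these pairs. For distinct regular points $x,y$, the balls are eventually disjoint, $np\to sf(x)$ and $nq\to tf(y)$. With $\psi(a):=\E[g(Z_a)(Z_a+1-a)]$, the contribution of these pairs therefore tends to
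\begin{equation}\label{far}
-\int h(x)\psi(sf(x))\,\mu(\dd x)\int h(y)\psi(tf(y))\,\mu(\dd y).
\end{equation}

{\em Integration over $s$ and $t$.} By \eqref{mom} we have $\Var S_t\le Cne^{-ct}$, so \eqref{cov} is at most $Ce^{-c(s+t)}$ in absolute value. By \eqref{mix} and dominated convergence, $n^{-1}\Var T_n$ tends to the integral of the sum of \eqref{diag}, \eqref{near} and \eqref{far} against $w(\dd s)w(\dd t)$.

We may exchange the order of integration. Indeed, for $\tau$ in any compact subset of $(0,\infty)$, we have
\[
|\gamma_{s,t}(\tau,u)|\le J^2\,\PP(Z_{\tau\max(s,t)}<J),
\]
which decays exponentially in $s+t$, and $\gamma_{s,t}(\tau,\cdot)$ vanishes outside a ball of volume $2^m(s+t)$. The expectation in \eqref{diag} obeys the same bound, and $\psi$ decays exponentially too. By \eqref{flat}, the terms \eqref{diag} and \eqref{near} together integrate to $\int h(x)^2V(f(x))\,\mu(\dd x)$. For \eqref{far}, the identity $\E[Z_ag(Z_a)]=a\,\E g(Z_a+1)$ gives
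\begin{align*}
\psi(t\tau)&=\E g(Z_{t\tau})+t\tau\,\E\big[g(Z_{t\tau}+1)-g(Z_{t\tau})\big]\\
&=\E\zeta_t^*(\0,\HH_\tau)+\tau\int_{\R^m}\E\big[\zeta_t^*(\0,\HH_\tau^u)-\zeta_t^*(\0,\HH_\tau)\big]\,\dd u .
\end{align*}
Hence $\int\psi(t\tau)\,w(\dd t)=\delta(\tau)$, and $n^{-1}\Var T_n\to\sigma^2(f_0,f)$.

\vskip.4cm
\noindent{\em Step 2: asymptotic normality.} The conditional variance $Q_i:=\E[D_i^2\mid\F_{i-1}]$ equals $\iint Q_{i,s,t}\,w(\dd s)w(\dd t)$, where
\[
Q_{i,s,t}:=\E[D_{i,s}D_{i,t}\mid\F_{i-1}]=\mu(G_{i,s}G_{i,t})-\mu(G_{i,s})\mu(G_{i,t}).
\]
Move one of the points $X_1,\ldots,X_{i-1}$ within $\K$. By Lemma \ref{lem}, the function $G_{i,t}$ is bounded by $C$ and changes only within distance $2r_t$ of the old or the new position. By \eqref{mass}, this set has $\mu$-mass at most $Ct/n$. So $Q_{i,s,t}$ changes by at most $C(s+t)/n$. The Efron--Stein bound and \eqref{mom} now give, respectively,
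\[
\sd(Q_{i,s,t})\le C(s+t)n^{-1/2},\qquad \sd(Q_{i,s,t})\le\|D_{i,s}\|_4\|D_{i,t}\|_4\le Ce^{-c(s+t)} .
\]
In the same way, $\sd(\mu(G_{i,t}))$ is bounded both by $Ctn^{-1/2}$ and by $Ce^{-ct}$. Take the geometric mean of each pair of bounds and integrate, using Minkowski's inequality. This yields
\begin{equation}\label{conc}
\sd(Q_i)+\sd(\mu(G_i))\le Cn^{-1/4},\qquad 1\le i\le n .
\end{equation}
Thus $n^{-1}\sum_iQ_i$ has standard deviation tending to zero. Its mean is $n^{-1}\Var T_n$, so it converges in probability to $\sigma^2(f_0,f)$ by Step 1. Since $n^{-2}\sum_i\E D_i^4\le C/n$, the martingale central limit theorem applies to $D_i/\sqrt n$ and gives the asserted convergence.

\vskip.4cm
\noindent{\em Step 3: positivity.} If $\int_\K f_0\,\dd x=0$, then $T_n=0$ almost surely. Otherwise, choose $\eta>0$ such that $U:=\{x\in\K:h(x)\ge\eta\}$ has $\mu(U)>0$. We show that a late sample point which joins an isolated cluster of $J$ points makes $D_i$ negative.

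Let $L>2^m$ be a constant to be fixed below, let $n$ be large in terms of $L$, and let $n-n/L<i\le n$. The constants $c,C$ do not depend on $L$. Let $A_i\in\F_i$ be the event that exactly $J$ of the points $X_1,\ldots,X_{i-1}$ lie in $B_L(X_i)$, that all of these lie in $B_1(X_i)$, and that at least one of them, say $y$, belongs to $U$.

To bound $\PP(A_i)$, choose the $J$ indices and place the first of these points in $U$. Then place $X_i$ within distance $r_1$ of it, the other $J-1$ points in $B_1(X_i)$, and the remaining earlier points outside $B_L(X_i)$. By \eqref{mass},
\[
\PP(A_i)\ge\binom{i-1}{J}\mu(U)\Big(\frac cn\Big)^J\Big(1-\frac{CL}{n}\Big)^n\ge p_L,
\]
where $p_L>0$ does not depend on $n$ or $i$.

On $A_i$, consider $\Delta_t:=\Delta_t(X_i,\X_n\setminus\{X_i\})$. We have $\Delta_t\le C$ for $t<1$. For $t\ge1$ the first term of \eqref{cost} vanishes, so $\Delta_t\le0$. Suppose in addition that $X_{i+1},\ldots,X_n$ all avoid $B_L(X_i)$. Given $\F_i$, this has probability at least $(1-CL/n)^{n/L}\ge c$. For $1\le t\le2^{-m}L$ we have $B_t(y)\subset B_L(X_i)$, so in this case $N_t(y,\X_n\setminus\{X_i\})<J$ and $\Delta_t\le-\eta$. Therefore
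\[
G_i(X_i)=\E\Big[\int_0^\infty\Delta_t\,w(\dd t)\,\Big|\,\F_i\Big]\le C-c\eta\big((2^{-m}L)^\alpha-1\big)\qquad\text{on }A_i .
\]
On the other hand, \eqref{mom}, \eqref{conc} and Chebyshev's inequality show that $\mu(G_i)\ge-C$ outside an event of probability at most $Cn^{-1/2}$. Fix $L$ so large that these two bounds together force $D_i=G_i(X_i)-\mu(G_i)\le-1$. For large $n$ we then have $\E D_i^2\ge p_L/2$ for at least $n/L$ indices $i$, and so
\[
\sigma^2(f_0,f)=\lim_{n\to\infty}\frac1n\sum_{i=1}^n\E D_i^2\ge\frac{p_L}{2L}>0 .
\]
This completes the proof. \qed

\section{Conclusions and open problems}\label{secconc}

Both limit theorems of \cite{EHY} follow from the mixture \eqref{mix}, the bounds of Lemma \ref{lem} and an expansion of trinomial probabilities. The manifold enters only through the mass bounds \eqref{mass} and the local coordinates at regular points.

The lower bound on $f$ is essential for \eqref{tail}, so densities that approach zero on their support would need a further argument. As in \cite{EHY}, the central limit theorem is centered at the exact mean, and centering at the limit in Theorem \ref{LLN} would require an estimate of the bias. Finally, our constants depend on $J$, and $f_0$ is not random. We therefore do not address the two problems raised in \cite{EHY}, which concern a number of neighbors growing with $n$ and a hypothetical density with estimated parameters.

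\begin{thebibliography}{99}

\bibitem{BY} Yu. Baryshnikov and J. E. Yukich (2005). Gaussian limits for random measures in geometric probability. {\em Ann. Appl. Probab.} {\bf 15}, 213--253.

\bibitem{BB} P. J. Bickel and L. Breiman (1983). Sums of functions of nearest neighbor distances, moment bounds, limit theorems and a goodness of fit test. {\em Ann. Probab.} {\bf 11}, 185--214.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart (2013). {\em Concentration Inequalities: A Nonasymptotic Theory of Independence.} Oxford University Press.

\bibitem{Ch} S. Chatterjee (2008). A new method of normal approximation. {\em Ann. Probab.} {\bf 36}, 1584--1610.

\bibitem{EHY} B. Ebner, N. Henze and J. E. Yukich (2018). Multivariate goodness-of-fit on flat and curved spaces via nearest neighbor distances. {\em J. Multivariate Anal.} {\bf 165}, 231--242. Statements are cited from the preprint of December 2016, arXiv:1612.06601.

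\bibitem{Fe} S. Feng (2026). Fluctuations of the quadratic matching cost on the flat torus: dimensions five and higher. arXiv:2610.14304.

\bibitem{HH} P. Hall and C. C. Heyde (1980). {\em Martingale Limit Theory and Its Application.} Academic Press.

\bibitem{KL} H. Kesten and S. Lee (1996). The central limit theorem for weighted minimal spanning trees on random points. {\em Ann. Appl. Probab.} {\bf 6}, 495--527.

\bibitem{LSY} R. Lachi\`eze-Rey, M. Schulte and J. E. Yukich (2019). Normal approximation for stabilizing functionals. {\em Ann. Appl. Probab.} {\bf 29}, 931--993.

\bibitem{Pe} M. D. Penrose (2003). {\em Random Geometric Graphs.} Oxford University Press.

\bibitem{PY01} M. D. Penrose and J. E. Yukich (2001). Central limit theorems for some graphs in computational geometry. {\em Ann. Appl. Probab.} {\bf 11}, 1005--1041.

\bibitem{PY03} M. D. Penrose and J. E. Yukich (2003). Weak laws of large numbers in geometric probability. {\em Ann. Appl. Probab.} {\bf 13}, 277--303.

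\bibitem{PY13} M. D. Penrose and J. E. Yukich (2013). Limit theory for point processes in manifolds. {\em Ann. Appl. Probab.} {\bf 23}, 2161--2211.

\bibitem{ST} M. Schulte and V. Trapp (2022). Lower bounds for variances of Poisson functionals. arXiv:2212.11896.

\bibitem{Wa} A. R. Wade (2007). Explicit laws of large numbers for random nearest-neighbour-type graphs. {\em Adv. in Appl. Probab.} {\bf 39}, 326--342.

\end{thebibliography}

\end{document}
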